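# Slack Corrections in the Gap Function Approach to Strongly Monotone Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier method of Kubota and Fukushima for generalized Nash equilibrium problems with shared linear inequalities gives each player its own slack variables, and averages the slacks between successive minimizations of a gap function. We ask whether this correction, or any other redistribution of the slacks, leads to an equilibrium. We consider strongly monotone games with bounded convex individual constraint sets. We assume that each minimization is exact and preserves every player's quota, that is, its consumption plus its slack. For one shared inequality, the original rule converges if the individual constraints are linear, the game mapping is Lipschitz continuous, and the barrier parameters satisfy $\sum\sqrt{\rho_k}<\infty$. If the averaging is suitably postponed, these three conditions can be dropped. For two shared inequalities, the original rule can fail under every choice of barrier parameters. In fact, corrections that reach an equilibrium exist for every game and every interior start if and only if $\sum\rho_k=\infty$. When in addition $\sum(1-\rho_{k+1}/\rho_k)^2<\infty$, an explicit correction that uses only the current slacks converges to the variational equilibrium.

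**Keywords.** Generalized Nash equilibrium problem, regularized gap function, barrier method, slack variables, resource-directed decomposition.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players draw on common resources, so that the choices open to each player depend on what the others consume. A solution is called a generalized Nash equilibrium (GNE). We refer to [1, 5, 13] for background and applications.

One way to decouple such a problem is to divide the resources into quotas, an idea that goes back to Kornai and Lipták [9]. Nabetani, Tseng and Fukushima [11] used quotas to parametrize GNEs by variational inequality problems (VIPs). Konnov [7, 8] determined the quotas from a master VIP whose mapping consists of the players' multipliers, and smoothed this mapping by regularization or by a penalty. For separable optimization problems, Wu, Magnússon and Johansson [14] combined reallocation with a fixed barrier parameter and obtained feasible iterates that approach a neighborhood of the optimum.

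A different mechanism appears in Kubota and Fukushima [10, Section 7]. They give every player a slack variable for every shared inequality, add a logarithmic barrier, and minimize the regularized gap function [3, 4] of the resulting game. In the limit, this game also has solutions in which one player sits on a resource that another player needs. To remove them, their Algorithm 7.1 replaces the players' slacks by their average before the barrier parameter is reduced. The correction uses no prices and never takes away a resource that is in use. The algorithm is tested numerically in [10], but no convergence theorem is given for it, and we know of none since.

In this paper, we ask whether redistributing the slacks suffices to find a GNE. We treat strongly monotone games with bounded convex individual constraint sets, and exact inner minimizations that preserve the quotas. The answer depends on the number $m$ of shared inequalities and on the barrier parameters $\rho_k$.

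First, averaging works when $m=1$. Without the barrier, the sum of the players' multipliers is a Lyapunov function, and the iterates converge along a path of finite length (Theorem 3.1). From this we deduce convergence of the rule of [10] for linear individual constraints, a Lipschitz game mapping and $\sum\sqrt{\rho_k}<\infty$ (Theorem 3.2). A postponed averaging rule needs none of these three conditions (Theorem 3.3). The barrier-free process is the usual fixed point iteration for a quasi-variational inequality. The contraction analysis of that iteration requires the feasible set to move slowly relative to the condition number of the mapping [12]; no such restriction is needed here.

Next, we construct a smooth two-player game with $m=2$ in which, after scaling, the rule of [10] fails for any prescribed barrier parameters. If these are summable, then every correction fails, even one chosen with full knowledge of the game (Theorem 4.1 and Corollary 4.1). Finally, we show that summability is the only obstruction (Theorem 5.2). For non-summable parameters with $\sum(1-\rho_{k+1}/\rho_k)^2<\infty$, we give an explicit convergent correction (Theorem 5.1). Thus, with several shared constraints, the customary geometric reduction of the barrier parameter is too fast.

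Throughout the paper, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and vector inequalities are componentwise. For $\mu\ge0$, we write $|\mu|$ for the sum of its components. The letter $C$ denotes positive constants that do not depend on the iteration index.

## 2 GNEP with Shared Inequality Constraints and Slack Corrections

Let player $\nu\in\{1,\dots,N\}$ solve

$$
\underset{x^\nu}{\text{minimize}}\ \ \theta^\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad A^\nu x^\nu\le b-\sum_{\nu'\ne\nu}A^{\nu'}x^{\nu'},\quad h^\nu(x^\nu)\le0,
$$

where $A^\nu\in\mathbb R^{m\times n_\nu}$ and $h^\nu:\mathbb R^{n_\nu}\to\mathbb R^{l_\nu}$. Put

$$
F(x):=(\nabla_{x^\nu}\theta^\nu(x))_{\nu=1}^N,\qquad h(x):=(h^\nu(x^\nu))_{\nu=1}^N\in\mathbb R^l,\qquad B:=\mathrm{Diag}[A^\nu]_{\nu=1}^N,
$$

$$
\Sigma:=\prod_\nu\Sigma^\nu:=\{x\mid h(x)\le0\},\qquad \sigma(x):=b-\sum_\nu A^\nu x^\nu,\qquad X:=\{x\in\Sigma\mid\sigma(x)\ge0\}.
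$$

The following assumption is in force throughout.

**Assumption 2.1.** *The functions $\theta^\nu(\cdot,x^{-\nu})$ and $h_j^\nu$ are convex and continuously differentiable. The set $\Sigma$ is bounded, $B\neq0$, and some $z$ satisfies $h(z)<0$ and $\sigma(z)>0$. The mapping $F$ is continuous on $\Sigma$, and for some $\alpha>0$,*

$$
\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad\forall x,y\in\Sigma .
$$

Let $S(x)$ be the product of the players' feasible sets at $x$. For a symmetric positive definite matrix $H$, the regularized gap function is

$$
f(x):=\max_{y\in S(x)}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle y-x,H(y-x)\rangle\Big\}.
$$

It is nonnegative on $X$, and its zeros in $X$ are the GNEs [4]. The unique solution of the VIP defined by $F$ and $X$ is a particular GNE, called the variational equilibrium.

A *quota* is a vector $t=(t^\nu)_{\nu=1}^N\in\mathbb R^{Nm}$. It is an *allocation* if $\sum_\nu t^\nu=b$. It is *interior* if $h(z)<0$ and $Bz<t$ for some $z$. Whenever $K(t):=\{x\in\Sigma\mid Bx\le t\}$ is nonempty, let $x(t)$ be the unique solution of the VIP defined by $F$ and $K(t)$. A *multiplier for $t$* is a vector $\mu\ge0$ such that $x=x(t)$ satisfies $\langle\mu,t-Bx\rangle=0$ and

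$$
\langle F(x),x-y\rangle\le\langle\mu,B(y-x)\rangle,\qquad\forall y\in\Sigma. \tag{1}
$$

Multipliers exist if $t$ is interior or if $h$ is affine.

For an interior quota $t$ and $\rho>0$, the *barrier solution* $x=x_\rho(t)$ is defined by

$$
F(x)+\sum_{j=1}^l\lambda_j\nabla h_j(x)+B^\top\mu=0,\qquad \lambda_j=\frac{\rho}{-h_j(x)}>0,\qquad \mu_i^\nu=\frac{\rho}{s_i^\nu}>0,\qquad s=t-Bx. \tag{2}
$$

It exists by Brouwer's theorem applied to $x\mapsto\mathrm{prox}(x-F(x))$ on $\Sigma$, where prox is the proximal mapping of the logarithmic barrier. It is unique by strong monotonicity.

The barrier game in [10, (30)] has the variables $(x,s)$ and the shared equalities $\sum_\nu(A^\nu x^\nu+s^\nu)=b$. A unilateral deviation cannot change $t=Bx+s$. Hence the solutions of that game are exactly the pairs $(x_\rho(t),\,t-Bx_\rho(t))$, one for each interior allocation $t$.

We must therefore specify which solution the inner minimization returns; if it could return any of them, a correction would have no effect. We take the one with the same quota as the starting point. This is the solution sought by descent along the standard direction of the regularized gap function [3], since that direction leaves $Bx+s$ unchanged [10, (15)]. A general purpose solver, such as the one used in the experiments of [10], need not preserve $t$, and our results do not describe such runs.

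A *schedule* is a nonincreasing positive sequence $\{\rho_k\}$ that tends to zero.

**Algorithm 2.1.** *Choose a schedule and an interior allocation $t_0$. For $k=0,1,\dots$, do the following.*

1. *Compute $x_k:=x_{\rho_k}(t_k)$ and $s_k:=t_k-Bx_k$.*
2. *Choose a correction, that is, a vector $\tilde s_k>0$ with $\sum_\nu\tilde s_k^\nu=\sum_\nu s_k^\nu$. Put $t_{k+1}:=Bx_k+\tilde s_k$.*

Every $t_k$ is an interior allocation, and every $x_k$ belongs to $X$. The rule of [10, (32)] fixes $\varepsilon>0$ and, for each constraint $i$ and all $\nu$, sets

$$
\tilde s_{k,i}^\nu:=\begin{cases}\sigma_i(x_k)/N&\text{if }\min_{\nu'}s_{k,i}^{\nu'}<\varepsilon,\\ s_{k,i}^\nu&\text{otherwise.}\end{cases} \tag{3}
$$

We shall use three elementary estimates. Let $r:=l+Nm$.

**Lemma 2.1.** *Let $(x,\mu)$ and $(x',\mu')$ satisfy (2) for $(\rho,t)$ and $(\rho',t')$, respectively. Then*

$$
\langle F(x),x-y\rangle\le l\rho+\langle\mu,B(y-x)\rangle=r\rho+\langle\mu,By-t\rangle,\qquad\forall y\in\Sigma, \tag{4}
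$$

$$
\alpha\|x-x(t)\|^2\le r\rho, \tag{5}
$$

$$
\alpha\|x'-x\|^2+\langle\mu'-\mu,B(x'-x)\rangle\le l\big(\sqrt\rho-\sqrt{\rho'}\big)^2. \tag{6}
$$

*Proof.* By (2) and the convexity of $h$,

$$
\langle F(x),x-y\rangle\le\langle\lambda,h(y)-h(x)\rangle+\langle\mu,B(y-x)\rangle .
$$

This gives (4). Taking $y=x(t)$ in (4) and using $\langle F(y),x-y\rangle\ge0$, we obtain (5). Next, positive numbers with $\beta\gamma=\rho$ and $\beta'\gamma'=\rho'$ satisfy

$$
(\beta'-\beta)(\gamma'-\gamma)\le\big(\sqrt\rho-\sqrt{\rho'}\big)^2, \tag{7}
$$

because $\beta'\gamma+\beta\gamma'\ge2\sqrt{\rho\rho'}$. Add the first inequality of this proof for $(x,y)=(x,x')$ and for $(x',x)$, and apply (7) to each pair $(\lambda_j,-h_j)$. This yields (6). ■

## 3 Convergence for One Shared Constraint

In this section, $m=1$ and $a:=\max_\nu\|A^\nu\|$.

**Lemma 3.1.** *If $x\in X$ and $\mu\ge0$ satisfy (1), then $f(x)\le|\mu|\sigma(x)$. In particular, $x$ is a GNE if $|\mu|\sigma(x)=0$.*

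*Proof.* Every $y\in S(x)$ satisfies $B(y-x)\le\sigma(x)\mathbf 1$. Substitute this in (1). ■

Note that (1) with $\mu=0$ has only one solution in $\Sigma$. The next lemma is the key to this section. It says that offering all players the same increment over their current consumption cannot raise the sum of their multipliers.

**Lemma 3.2.** *Let $\mu$ be a multiplier for $t$, let $x:=x(t)$, and let $\delta>0$. Then $t':=Bx+\delta\mathbf 1$ is interior. Moreover, $x':=x(t')$ and any multiplier $\mu'$ for $t'$ satisfy*

$$
\alpha\|x'-x\|^2\le\delta\,(|\mu|-|\mu'|). \tag{8}
$$

*If $\mu'\ne0$, then*

$$
\frac{\alpha}{a^2}\,\delta\le\frac\alpha a\|x'-x\|\le|\mu|-|\mu'|. \tag{9}
$$

*Proof.* Moving $x$ slightly toward a point with $h<0$ shows that $t'$ is interior. Put $s':=t'-Bx'\ge0$, so that $B(x'-x)=\delta\mathbf 1-s'$ and $\langle\mu',s'\rangle=0$. Adding (1) for $x$ and for $x'$, we have

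$$
\alpha\|x'-x\|^2\le\langle\mu-\mu',\delta\mathbf 1-s'\rangle=\delta(|\mu|-|\mu'|)-\langle\mu,s'\rangle,
$$

which gives (8). If $\mu'\ne0$, some component of $s'$ is zero. The corresponding component of $B(x'-x)$ equals $\delta$, so $\delta\le a\|x'-x\|$. Together with (8), this gives (9). ■

We first consider averaging without the barrier.

**Theorem 3.1.** *Let $m=1$, and let $t_0$ be an interior allocation with multiplier $\mu_0$. Define*

$$
x_k:=x(t_k),\qquad t_{k+1}:=Bx_k+\frac{\sigma(x_k)}N\mathbf 1 .
$$

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a GNE. For each $\kappa>0$, the number of indices $k$ with $f(x_k)>\kappa$ is at most*

$$
1+\frac{Na^2|\mu_0|^2}{\alpha\kappa}.
$$

*Proof.* Choose multipliers $\mu_k$ successively, and let $\bar k\le\infty$ be the first index with $|\mu_k|\sigma(x_k)=0$. If $\bar k$ is finite, then $x_{\bar k}$ is a GNE and the sequence is constant from that index on. By (8), $|\mu_k|\le|\mu_0|$ for $k<\bar k$. Summing (9) over all $k$ with $k+1<\bar k$ gives

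$$
\sum\|x_{k+1}-x_k\|\le\frac{a|\mu_0|}{\alpha},\qquad \sum\sigma(x_k)\le\frac{Na^2|\mu_0|}{\alpha}.
$$

The bound on the number of indices now follows from Lemma 3.1. If $\bar k=\infty$, then $x_k$ converges to some $x^*\in X$ with $\sigma(x^*)=0$. This point satisfies (1) with any accumulation point of $\{\mu_k\}$, so it is a GNE. ■

The barrier perturbs this process. The difficulty is that multipliers are not continuous in the quota, so a tiny loss of quota may raise $|\mu|$ by a fixed amount. For linear individual constraints, the jumps can be described as follows.

**Lemma 3.3.** *Suppose that $h$ is affine and $F$ is Lipschitz continuous on $\Sigma$. Then $x(\cdot)$ is Lipschitz continuous on $T:=\{t\mid K(t)\ne\emptyset\}$. Moreover, there is a function $\Phi:\Sigma\times T\to[0,\infty)$ with the following properties.*

(a) *$\Phi(x,t)$ is nonincreasing in $t$, and is Lipschitz continuous in $x$ uniformly in $t$.*

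(b) *$M(t):=\Phi(x(t),t)$ equals $|\mu|$ for some multiplier $\mu$ for $t$.*

(c) *$\Phi(x(t),Bx(t)+D\mathbf 1)=\Phi(x(t),t+D\mathbf 1)$ for all $D\ge0$.*

*Proof.* The first assertion is known [15]. Indeed, for a small fixed $\gamma>0$, the point $x(t)$ is the fixed point of the uniform contraction $x\mapsto\Pi_{K(t)}(x-\gamma F(x))$ on $\Sigma$. The projection $\Pi_{K(t)}(z)$ is continuous and piecewise affine in $(z,t)$, hence Lipschitz continuous.

Define

$$
v^\nu(g,\tau):=\min\{\langle g,y\rangle\mid y\in\Sigma^\nu,\ A^\nu y\le\tau\},
$$

and let $-\phi^\nu(g,\tau)$ be its right derivative in $\tau$. Since $v^\nu(g,\cdot)$ is convex and nonincreasing, $\phi^\nu(g,\cdot)$ is nonnegative and nonincreasing. The epigraph of $v^\nu(g,\cdot)$ is $\mathbb R^2_+$ plus the convex hull of the points $(A^\nu y,\langle g,y\rangle)$, where $y$ runs over the vertices of $\Sigma^\nu$. Hence all breakpoints lie in a finite set that does not depend on $g$. Since $v^\nu$ is Lipschitz continuous in $g$ uniformly in $\tau$, so is $\phi^\nu$.

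Put $\Phi(x,t):=\sum_\nu\phi^\nu(F^\nu(x),t^\nu)$. Then (a) holds. The point $x^\nu(t)$ solves the above linear program with $g=F^\nu(x(t))$ and $\tau=t^\nu$, so (b) follows from duality. For the same $g$, if $A^\nu x^\nu(t)<t^\nu$, then $v^\nu(g,\cdot)$ is constant on $[A^\nu x^\nu(t),t^\nu]$ and therefore on $[A^\nu x^\nu(t),\infty)$. In this case the $\nu$th terms on both sides of (c) vanish. Otherwise they have the same arguments. ■

The following theorem establishes convergence of the rule of [10]. It covers geometric schedules, and it applies to Harker's game [10, Example 1].

**Theorem 3.2.** *Let $m=1$. Suppose that $h$ is affine, $F$ is Lipschitz continuous on $\Sigma$, and $\sum_k\sqrt{\rho_k}<\infty$. Then, for any $\varepsilon>0$, the sequence $\{x_k\}$ generated by Algorithm 2.1 with rule (3) converges to a GNE.*

*Proof.* Put $\hat x_k:=x(t_k)$ and $e_k:=a\sqrt{r\rho_k/\alpha}$. By (5), $\|Bx_k-B\hat x_k\|_\infty\le e_k$. Let $\delta_k:=\sigma(x_k)/N$ if the slacks are averaged at step $k$, and let $\delta_k:=0$ otherwise. Then $\|t_{k+1}-t_k\|_\infty\le N\delta_k$.

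We record the errors $e_k$ as a debt $D_k$, which is repaid out of the increments $\delta_k$:

$$
D_0:=0,\qquad d_k:=\min\{\delta_k,D_k+e_k\},\qquad D_{k+1}:=D_k+e_k-d_k\ge0 .
$$

Thus $\sum d_k\le\sum e_k<\infty$. With $V_k:=\Phi(\hat x_k,t_k+D_k\mathbf 1)$ and $c:=\alpha/a^2$, we claim that

$$
V_{k+1}\le\max\{0,V_k-c\delta_k\}+Cd_k. \tag{10}
$$

If no averaging takes place, then $t_{k+1}=t_k$ and $D_{k+1}\ge D_k$, so (10) follows from Lemma 3.3(a). Suppose that the slacks are averaged. Choose $C_1\ge1$ such that $\|Bx(t+D\mathbf 1)-Bx(t)\|_\infty\le C_1D$ for all $t\in T$ and $D\ge0$. We consider two cases.

(i) Suppose $\delta_k\le C_1d_k$. We have

$$
t_{k+1}+D_{k+1}\mathbf 1\ge B\hat x_k+(\delta_k-e_k+D_{k+1})\mathbf 1\ge B\hat x_k+D_k\mathbf 1 .
$$

By Lemma 3.3(a) and (c), $V_{k+1}\le V_k+C\|\hat x_{k+1}-\hat x_k\|\le V_k+C\delta_k$. Since $\delta_k\le C_1d_k$, this implies (10).

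(ii) Suppose $\delta_k>C_1d_k$. Then $d_k=D_k+e_k$ and $D_{k+1}=0$. Put

$$
t':=t_k+D_k\mathbf 1,\qquad t'':=Bx(t')+(\delta_k-C_1d_k)\mathbf 1 .
$$

Since $\|Bx(t')-Bx_k\|_\infty\le C_1d_k$, we have $t''\le t_{k+1}\le t''+2C_1d_k\mathbf 1$. Lemma 3.3 therefore gives

$$
M(t')\le V_k+Cd_k,\qquad V_{k+1}\le\Phi(\hat x_{k+1},t'')\le M(t'')+Cd_k .
$$

By Lemma 3.2, $M(t'')\le\max\{0,M(t')-c(\delta_k-C_1d_k)\}$. These three inequalities prove (10).

Now suppose that $\sum\delta_k<\infty$. Then $t_k$ converges to some $t^*\in T$, and $x_k\to x^*:=x(t^*)$. If the slacks are averaged infinitely often, then $\sigma(x^*)=0$. Otherwise $t^*-Bx^*\ge\varepsilon\mathbf 1$, and the multiplier for $t^*$ is zero. In both cases $x^*$ is a GNE by Lemma 3.1.

Suppose instead that $\sum\delta_k=\infty$. By (10), $\{V_k\}$ converges. If its limit were positive, we would have $V_{k+1}\le V_k-c\delta_k+Cd_k$ for all large $k$, which is impossible. Hence $V_k\to0$. Moreover, $\delta_k>d_k$ infinitely often, and $D_{k+1}=0$ at those steps. Since $D_{k+1}\le D_k+e_k$, it follows that $D_k\to0$. Consequently,

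$$
M(t_k+D_k\mathbf 1)\le V_k+CD_k\to0,\qquad x(t_k+D_k\mathbf 1)-x_k\to0 .
$$

Every accumulation point of $\{x_k\}$ thus lies in $X$ and satisfies (1) with $\mu=0$. There is only one such point, and it is a GNE. ■

The additional hypotheses can be removed by waiting until the slack dominates the barrier parameter. Consider the following rule, in which $j-1$ is the number of averaging steps made so far:

$$
\tilde s_k:=\frac{\sigma(x_k)}N\mathbf 1\quad\text{if }\ \frac{\sigma(x_k)}N\ge j^2\rho_k,\qquad \tilde s_k:=s_k\quad\text{otherwise}. \tag{11}
$$

**Theorem 3.3.** *Let $m=1$. For every schedule, the sequence $\{x_k\}$ generated by Algorithm 2.1 with rule (11) converges to a GNE.*

*Proof.* If there are only finitely many averaging steps, then $t_k$ is eventually a fixed interior allocation $t$. In this case $x_k\to x(t)$ by (5), and $\sigma(x(t))=0$ by (11). Lemma 3.1 applies.

Otherwise, let $z_j,\mu_j,s_j,\rho_{(j)}$ denote the values of $x,\mu,s,\rho$ at the $j$th averaging step, and put $\delta_j:=\sigma(z_j)/N$. We have

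$$
B(z_{j+1}-z_j)=\delta_j\mathbf 1-s_{j+1},\qquad \langle\mu_{j+1},s_{j+1}\rangle=N\rho_{(j+1)},\qquad \rho_{(j+1)}\le\rho_{(j)}\le\delta_j/j^2 .
$$

Substituting these in (6), we obtain

$$
\frac{\alpha\|z_{j+1}-z_j\|^2}{\delta_j}\le|\mu_j|-|\mu_{j+1}|+\frac r{j^2}.
$$

Hence $|\mu_j|$ converges, and the left-hand sides are summable. By (4), every accumulation point of $\{(z_j,\mu_j)\}$ satisfies (1).

If $|\mu_j|\to0$, then $z_j$ converges to the solution of (1) with $\mu=0$, which is a GNE. If the limit of $|\mu_j|$ is positive, then for large $j$ some component of $s_{j+1}$ is at most $N\rho_{(j+1)}/|\mu_{j+1}|\le\delta_j/2$. Thus $\delta_j\le2a\|z_{j+1}-z_j\|$, and $\sum\|z_{j+1}-z_j\|<\infty$. So $z_j$ converges to a point with $\sigma=0$, which is again a GNE. Finally, every $x_k$ has the same quota as the next $z_j$, so (5) shows that the whole sequence has the same limit. ■

## 4 Nonconvergence for Two Shared Constraints

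We now construct a game in which the quotas circulate around the set of GNEs. A correction could move them inward only by withdrawing resources that are in use.

Let $N=m=2$ and $\Sigma^1=\Sigma^2=[-6,6]^2$, and let the shared constraints be $x^1+x^2\le0$. Put

$$
p:=\frac{x^1-x^2}2,\qquad q:=-\frac{x^1+x^2}2,\qquad R(p_1,p_2):=(-p_2,p_1).
$$

Take a smooth, convex and nondecreasing function $\chi$ with $\chi'(z)=2z$ for $z\ge5$. For a small constant $\eta>0$, define

$$
c_1(p):=5+\sqrt{(p_1+3p_2)^2+\eta^2},\qquad c_2(p):=5+\sqrt{(3p_1-p_2)^2+\eta^2},
$$

$$
\Psi(x):=\eta\Big(\|p\|^2+\|q\|^2+\sum_{i=1}^2\chi\big(c_i(p)+q_i/\eta\big)\Big),
$$

$$
\theta^1(x):=\Psi(x)+5\langle x^1,Rx^2\rangle,\qquad \theta^2(x):=\Psi(x)-5\langle x^1,Rx^2\rangle .
$$

Denote this GNEP by $\Gamma_\eta$. The function $\Psi$ is smooth and strongly convex, and $F-\nabla\Psi$ is linear and skew-symmetric. Hence Assumption 2.1 holds.

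In this section, the constants in $O(\cdot)$ are absolute. On $X$, direct calculation gives

$$
\begin{aligned}
-F^{1}&=c(p)+(\eta^{-1}+\eta)q+5Rq+(5Rp-g),\\
-F^{2}&=c(p)+(\eta^{-1}+\eta)q+5Rq-(5Rp-g),
\end{aligned} \tag{12}
$$

where $g:=\eta p+\sum_i(\eta c_i+q_i)\nabla c_i=O(\eta+\|q\|)$.

It is convenient to label the pairs $(\nu,i)$ by coordinate vectors: $(1,i)$ has the label $u=\mathbf e_i$, and $(2,i)$ has the label $u=-\mathbf e_i$. We write $x_u,s_u,F_u$ for the corresponding components, and put $q_u:=q_i$ and $p_u:=\langle u,p\rangle$. Then $x_u=p_u-q_u$, and (12) becomes

$$
-F_u=w_u(p)+q_u/\eta+O(\eta+\|q\|),\qquad w_u(p):=5+|p_u+3p_{Ru}|-5p_{Ru}. \tag{13}
$$

We measure the position of $p$ by the norm

$$
W(p):=\max_u\,(7p_u+p_{Ru}).
$$

**Lemma 4.1.** *Let $u$ attain the maximum in $W(p)$. Then $\|p\|_\infty\le4W(p)/25$, and*

$$
\min\{w_u(p),w_{Ru}(p)\}\ge5-\frac{W(p)}5,\qquad \min_{u'}w_{u'}(p)\le5-\frac{W(p)}4 .
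$$

*Proof.* By rotational symmetry, we may take $u=\mathbf e_1$. Then $W:=W(p)=7p_1+p_2$, and $p$ is $W/25$ times a point of the segment joining $(4,-3)$ and $(3,4)$. This gives the bound on $\|p\|_\infty$, as well as

$$
w_{\mathbf e_1}\ge5+p_1-2p_2\ge5-W/5,\qquad w_{\mathbf e_2}\ge5+5p_1\ge5 .
$$

Note also that $3p_1-p_2\ge0$. Put $\xi:=p_1+3p_2$. If $\xi\ge0$, then $w_{-\mathbf e_2}=5-2p_1-p_2=5-(W+\xi)/4$. If $\xi\le0$, then $w_{-\mathbf e_1}=5-p_1+2p_2=5-(W-3\xi)/4$. In either case the value is at most $5-W/4$. ■

**Lemma 4.2.** *If $\eta$ is sufficiently small, then every GNE of $\Gamma_\eta$ satisfies $W(p)\le21$.*

*Proof.* Let $x$ be a GNE, and choose $i$ with $q_i=\|q\|_\infty$. If $q_i>0$, both players can increase their $i$th variable, so $F_i^1\ge0$ and $F_i^2\ge0$. But (12) gives $-F_i^1-F_i^2>0$ when $\eta\le1/5$. Hence $q=0$.

A player can decrease $x_u=p_u$ whenever $p_u>-6$. For each such $u$ we have $F_u\le0$, and so $w_u(p)\ge-O(\eta)$ by (13). If $\|p\|_\infty=6$, there is a label $u$ with $p_{Ru}=6$ and $p_u>-6$. For this label $w_u(p)=p_u-7\le-1$, a contradiction. Thus $w_u(p)\ge-O(\eta)$ for all $u$, and Lemma 4.1 gives $W(p)\le20+O(\eta)$. ■

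The interior allocations of $\Gamma_\eta$ are the vectors $t=(\tau,-\tau)$ with $\tau\in(-6,6)^2$. The quota with label $u$ is $\tau_u=\langle u,\tau\rangle$.

**Theorem 4.1.** *For every sufficiently small $\eta>0$, there is $\kappa>0$ with the following property. Apply Algorithm 2.1 to $\Gamma_\eta$ with $\rho_0\le\eta^2$ and any interior allocation $t_0=(\tau_0,-\tau_0)$ such that $W(\tau_0)\ge23$.*

(a) *Whatever corrections are chosen, $x_k$ is at distance at least $\kappa$ from every GNE as long as $\sum_{j<k}\rho_j\le\eta^2$.*

(b) *Under rule (3) with $\varepsilon>6\rho_0$, the same conclusion holds for all $k$.*

*Proof.* Consider one step, with parameter $\rho\le\eta^2$, that leads from $\tau$ to $\tau'$. Condition (2) reads

$$
\frac\rho{s_u}=-F_u+\frac\rho{6+x_u}-\frac\rho{6-x_u}. \tag{14}
$$

Since $s_u+s_{-u}=2q_u$, each constraint has a label $u$ with $s_u\ge q_u$. We also have $6-x_u=6+x_{-u}+2q_u>2q_u$. For this label, (13) and (14) give

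$$
q_u/\eta-O(1)\le-F_u\le2\eta^2/q_u .
$$

Hence $q=O(\eta)$. It follows that

$$
p=\tau+O(\eta),\qquad \tau'=\tau+O(\eta). \tag{15}
$$

In particular, if $W(\tau)>24$, then $W(\tau')\ge23$.

Now suppose that $21\le W(\tau)\le24$. By Lemma 4.1 and (15), $|x_u|\le5$ for all $u$. Therefore (13) and (14) yield

$$
\rho/s_u=w_u(\tau)+q_u/\eta+O(\eta)\qquad\text{for all }u. \tag{16}
$$

Let $u$ attain the maximum in $W(\tau)$. By Lemma 4.1, both $w_u(\tau)$ and $w_{Ru}(\tau)$ are at least $1/5$. Hence $s_u\le6\rho$ and $s_{Ru}\le6\rho$ for small $\eta$. Since $\tau'_u=\tau_u-s_u+\tilde s_u$, and likewise for $Ru$, every correction satisfies

$$
W(\tau')\ge7\tau'_u+\tau'_{Ru}\ge W(\tau)-48\rho+7\tilde s_u+\tilde s_{Ru}. \tag{17}
$$

Put $\omega_k:=\min\{W(\tau_k),23\}$. We have shown that $\omega_{k+1}\ge\omega_k-48\rho_k$ whenever $\omega_k\ge21$. If $48\eta^2\le1$, induction gives $\omega_k\ge22$ for all $k$ in (a). By (15), the $p$-coordinate of $x_k$ then has $W(p)\ge21.5$. Assertion (a) follows from Lemma 4.2.

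For (b), suppose again that $21\le W(\tau)\le24$. The labels $u$ and $Ru$ belong to different constraints, and both slacks are less than $\varepsilon$. Rule (3) therefore averages the slacks of both constraints, so that $\tilde s_u+\tilde s_{Ru}=q_1+q_2$. By Lemma 4.1, some label $u'$ has $w_{u'}(\tau)\le-1/4$. Since the left-hand side of (16) is positive, $q_{u'}\ge\eta/5$. Thus (17) gives

$$
W(\tau')\ge W(\tau)-48\eta^2+\eta/5>W(\tau)
$$

for small $\eta$. Hence $\omega_k=23$ for all $k$, and we conclude as before. ■

**Corollary 4.1.** *For every schedule and every $\varepsilon>0$, there are a smooth two-player GNEP with $m=2$ satisfying Assumption 2.1 and a nonempty open set of initial allocations from which the iterates under rule (3) stay a positive distance away from the set of GNEs. If $\sum\rho_k<\infty$, the game can be chosen so that this holds for every sequence of corrections.*

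*Proof.* Multiply both cost functions of $\Gamma_\eta$ by a constant $\Lambda>0$. This does not change the GNEs, and in (2) it has the same effect as replacing $\rho_k$ by $\rho_k/\Lambda$. Take $\Lambda$ large and apply Theorem 4.1. ■

## 5 A Convergent Correction for Several Shared Constraints

Let $m$ now be arbitrary. The barrier leaves every player a slack of order $\rho_k$, even when the resource is valuable to that player. If $\sum\rho_k=\infty$, these small amounts suffice to transfer any quantity.

Let $G(s):=(1/s_i^\nu)_{i,\nu}$, and let $P$ be the orthogonal projection onto $\{d\in\mathbb R^{Nm}\mid\sum_\nu d^\nu=0\}$. Thus $P$ subtracts the average over the players. We propose the rule

$$
\tilde s_k:=s_k+\frac{PG(s_k)}{4\|G(s_k)\|^2}. \tag{18}
$$

The second term has norm at most one quarter of the smallest slack, so (18) is a valid correction. Since $\mu_k=\rho_kG(s_k)$, it is equivalent to

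$$
t_{k+1}=t_k+\gamma_kP\mu_k,\qquad \gamma_k:=\frac{\rho_k}{4\|\mu_k\|^2}. \tag{19}
$$

This is a multiplier step of the kind familiar from resource-directed decomposition [7, 9], made short enough that no resource in use is withdrawn. The main point is to keep the multipliers bounded, although a player's constraints may lose regularity in the limit.

**Lemma 5.1.** *Suppose that $\sum_k(1-\rho_{k+1}/\rho_k)^2<\infty$. Under rule (18), the sequence $\{\mu_k\}$ is bounded.*

*Proof.* Choose $z\in\Sigma$ with $Bz<t_0$. By (4) and the compactness of $\Sigma$, we have $\langle\mu_k,t_k-Bz\rangle\le C$. The vectors $t_k-t_0$ are bounded and lie in the range of $P$. Hence $\langle\mu_k,t_0-Bz\rangle\le C+C\|P\mu_k\|$, which gives

$$
\|\mu_k\|\le C(1+\|P\mu_k\|). \tag{20}
$$

Fix $k$, drop this index, and denote the values at $k+1$ by primes. Let $j$ run over the $Nm$ components, and put

$$
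\beta:=1-\frac{\rho'}\rho,\qquad \zeta_j:=\frac{\mu_j'}{\mu_j}-1>-1,\qquad \zeta:=\max_j|\zeta_j|,\qquad J:=\frac{\langle\mu'-\mu,P\mu\rangle}{\|\mu\|^2}.
$$

Then $\|\mu'-\mu\|\le\zeta\|\mu\|$ and $|J|\le\zeta$. Define

$$
Q_j:=-\frac{(\mu_j'-\mu_j)(s_j'-s_j)}\rho=\frac{\zeta_j(\zeta_j+\beta)}{1+\zeta_j}.
$$

Since $(\sqrt\rho-\sqrt{\rho'})^2\le\rho\beta^2$, inequality (7) gives $Q_j\ge-\beta^2$ for all $j$. Substituting $B(x'-x)=\gamma P\mu-(s'-s)$ in (6), we get $J/4+\sum_jQ_j\le l\beta^2$. Therefore, for an index $j$ with $|\zeta_j|=\zeta$,

$$
J/4+Q_j\le r\beta^2. \tag{21}
$$

Let $k$ be so large that $4r\beta^2<1$. If $\zeta\ge1$, then $\zeta_j=\zeta$ and $Q_j\ge\zeta/2$, so (21) gives $\zeta/4\le r\beta^2$, a contradiction. Hence $\zeta<1$.

If $\zeta_j=\zeta$ or $\zeta\ge2\beta$, the formula for $Q_j$ gives $Q_j\ge\zeta^2/2$. In the remaining case $\zeta<2\beta$, and so $Q_j\ge-\beta^2\ge\zeta^2/2-3\beta^2$. Thus (21) yields $J\le4(r+3)\beta^2-2\zeta^2$, and

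$$
\|P\mu'\|^2\le\|P\mu\|^2+(2J+\zeta^2)\|\mu\|^2\le\|P\mu\|^2+8(r+3)\beta^2\|\mu\|^2 .
$$

Together with (20), this shows that $1+\|P\mu'\|^2\le(1+C\beta^2)(1+\|P\mu\|^2)$. The product of these factors is finite by assumption. Hence $\{P\mu_k\}$ is bounded, and so is $\{\mu_k\}$ by (20). ■

**Theorem 5.1.** *Suppose that $\sum_k\rho_k=\infty$ and $\sum_k(1-\rho_{k+1}/\rho_k)^2<\infty$. Then the sequence $\{x_k\}$ generated by Algorithm 2.1 with rule (18) converges to the variational equilibrium $x^*$.*

*Proof.* Let $T^*$ be the nonempty polyhedron of allocations $t$ with $t\ge Bx^*$. Let $t_k^*$ be the projection of $t_k$ onto $T^*$, and put $d_k:=\|t_k-t_k^*\|$. Since $\langle F(x^*),x_k-x^*\rangle\ge0$, inequality (4) with $y=x^*$ gives

$$
\alpha\|x_k-x^*\|^2\le r\rho_k+\langle\mu_k,t_k^*-t_k\rangle=r\rho_k+\langle P\mu_k,t_k^*-t_k\rangle. \tag{22}
$$

From (19), (22) and $\gamma_k\|P\mu_k\|^2\le\rho_k/4$, we obtain

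$$
d_{k+1}^2\le\|t_{k+1}-t_k^*\|^2\le d_k^2-2\alpha\gamma_k\|x_k-x^*\|^2+3r\gamma_k\rho_k .
$$

Hoffman's bound [6] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Since $t_{k+1}$ is an allocation with $t_{k+1}\ge Bx_k$, it gives $d_{k+1}\le C\|x_k-x^*\|$. Hence, for some $c>0$,

$$
(1+c\gamma_k)\,d_{k+1}^2\le d_k^2+3r\gamma_k\rho_k .
$$

Given $\kappa>0$, for all large $k$ we have $3r\rho_k\le c\kappa$, and therefore $(1+c\gamma_k)(d_{k+1}^2-\kappa)\le d_k^2-\kappa$. Lemma 5.1 implies $\sum\gamma_k=\infty$, so $\limsup d_k^2\le\kappa$. Thus $d_k\to0$. By (22) and Lemma 5.1, $x_k\to x^*$. ■

The theorem applies to $\rho_k=(k+1)^{-\vartheta}$ for $0<\vartheta\le1$. For $\vartheta>1$, Corollary 4.1 shows that no rule works for all games. If the corrections may depend on the game, the threshold holds without any regularity condition on the schedule.

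**Theorem 5.2.** *For any schedule, the following statements are equivalent.*

(a) *$\sum_k\rho_k=\infty$.*

(b) *For every GNEP satisfying Assumption 2.1 and every interior allocation $t_0$, there are corrections under which $\{x_k\}$ converges to a GNE.*

(c) *For every such GNEP with $N=m=2$ and every interior allocation $t_0$, there are corrections under which some accumulation point of $\{x_k\}$ is a GNE.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Corollary 4.1. Suppose that (a) holds. Let $x^*$ be the variational equilibrium, and take $t^*\in T^*$ and $z$ with $h(z)<0$ and $Bz<t_0$. For $\omega\in(0,1]$, put

$$
t(\omega):=(1-\omega)t^*+\omega t_0,\qquad z(\omega):=(1-\omega)x^*+\omega z .
$$

Then $t(\omega)-Bz(\omega)\ge\omega(t_0-Bz)$, and $t(\omega)$ is an interior allocation. Consider the barrier solution $x$ for $t(\omega)$ and $\rho\le\rho_0$. Inequality (4) with $y=z(\omega)$ gives $\omega\|\mu\|\le C$. Hence every slack is at least $c\rho\omega$, for some constant $c>0$. The same inequality gives

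$$
\alpha\|x-x^*\|^2\le\langle F(x),x-z(\omega)\rangle+\langle F(x),z(\omega)-x^*\rangle\le r\rho+C\omega. \tag{23}
$$

Choose $c'>0$ with $c'\rho_0<1$ and $c'\|t_0-t^*\|_\infty<c$. Put $\omega_0:=1$ and $\omega_{k+1}:=(1-c'\rho_k)\omega_k$. The change from $t(\omega_k)$ to $t(\omega_{k+1})$ is smaller than the slack in every component, so it is a correction. By (a), $\omega_k\to0$, and (23) shows that $x_k\to x^*$. ■

## 6 Conclusion

We have analyzed slack corrections for strongly monotone GNEPs with bounded convex individual constraint sets, assuming exact inner minimizations that preserve the quotas. With one shared inequality, suitably postponed averaging converges under every schedule. The original rule of [10] converges for linear individual constraints and a Lipschitz game mapping when $\sum\sqrt{\rho_k}<\infty$. With two shared inequalities, the original rule can fail under every schedule, and successful corrections exist for all games exactly when the schedule is not summable. Rule (18) is such a correction whenever the schedule also satisfies $\sum(1-\rho_{k+1}/\rho_k)^2<\infty$.

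We have not settled whether the unmodified rule (3) converges for one shared inequality when the individual constraints are nonlinear or the schedule decreases more slowly.
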